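# Max-min properties of commuting nonnormal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A_1,\dots,A_m$ be commuting real or complex matrices, and let $C_0,\dots,C_k$ be polynomials in them. We prove that

$$\min_{\alpha_1,\dots,\alpha_k}\ \max_{\|w\|=1}\Big\|\Big(C_0+\sum_{i=1}^k\alpha_iC_i\Big)w\Big\|=\max_{\|w\|=1}\ \min_{\alpha_1,\dots,\alpha_k}\Big\|\Big(C_0+\sum_{i=1}^k\alpha_iC_i\Big)w\Big\|$$

whenever $D=\sum_j(A_j^*A_j-A_jA_j^*)$ has at most one positive eigenvalue or at most one negative eigenvalue. The theorem of Greenbaum and Gurvits on commuting normal matrices is the case $D=0$. As a consequence, worst-case GMRES equals ideal GMRES at every step for all tridiagonal Toeplitz matrices, and more generally whenever $A^*A-AA^*$ has rank at most three. No weaker condition on the inertia of $D$ suffices: every inertia with at least two eigenvalues of each sign occurs in a counterexample.

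**Key words.** GMRES, Arnoldi, matrix approximation, self-commutator, inertia, tridiagonal Toeplitz matrix

**AMS subject classifications.** 65F10, 49K35, 15A60, 47L45

## 1. Introduction

After $k$ steps on a linear system with matrix $A$ and initial residual $w$, the GMRES method [17] has residual norm $\min\|\pi(A)w\|$, where $\pi$ ranges over the polynomials of degree at most $k$ with $\pi(0)=1$. Convergence estimates usually remove $w$ by means of the inequality

$$\max_{\|w\|=1}\min_\pi\|\pi(A)w\|\le\min_\pi\|\pi(A)\|.\tag{1}$$

The two sides are called worst-case GMRES and ideal GMRES. With monic polynomials of degree $k$, the same inequality arises for the Arnoldi method [8]. One would like to know when nothing is lost in (1). Both versions are instances of the question whether

$$\min_{\alpha}\ \max_{\|w\|=1}\Big\|\Big(C_0+\sum_{i=1}^k\alpha_iC_i\Big)w\Big\|=\max_{\|w\|=1}\ \min_{\alpha}\Big\|\Big(C_0+\sum_{i=1}^k\alpha_iC_i\Big)w\Big\|.\tag{2}$$

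Greenbaum and Gurvits [7] proved (2) for commuting normal matrices, and for arbitrary matrices when $k=1$; see also [10, 15]. They asked for more general sufficient conditions. Commutativity alone is not enough, since Faber, Joubert, Knill, and Manteuffel [5] and Toh [20] found matrices of order four for which (1) is strict. Tichý, Liesen, and Faber [19] proved equality in (1) at certain steps for a Jordan block. More recently, Faber, Liesen, and Tichý [6] gave necessary and sufficient conditions for (2), expressed in terms of a solution of the min-max problem.

Operator theory supplies further cases, because (2) holds in every algebra with the factorization property $\mathbb A_1(1)$ of [3]. Over the complex field, this property follows from Sarason's work [18] for functions of a compressed shift. Davidson and Hamilton [4] proved it for quotients of the Drury–Arveson multiplier algebra, and hence for multiplier algebras of complete Pick spaces. These results cover complex triangular Toeplitz matrices, so we do not regard the case of a Jordan block as new. They do not cover general tridiagonal Toeplitz matrices (see §3).

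Our condition can be checked directly from the matrices. For commuting $A_1,\dots,A_m$, put

$$D=\sum_{j=1}^m(A_j^*A_j-A_jA_j^*),\tag{3}$$

and let $n_+(D)$ and $n_-(D)$ count its positive and negative eigenvalues, with multiplicity. Theorem 2.6 states that (2) holds for all polynomials $C_0,\dots,C_k$ in the $A_j$, provided that

$$\min\{n_+(D),\,n_-(D)\}\le1.\tag{4}$$

One may take the $A_j$ to be the $C_i$ themselves. Neither the norm nor the rank of $D$ is restricted, and the matrices need not be diagonalizable. The theorem applies to all commuting families of order at most three and to all tridiagonal Toeplitz matrices. Its block diagonal form applies to the convection-diffusion model problem studied by Liesen and Strakoš [13, 14]. Theorem 2.8 shows that (4) describes exactly the inertias of $D$ that guarantee (2).

The main step is a result of Perron–Frobenius type. If $D$ is nonsingular and $n_+(D)=1$, then every nonscalar polynomial in the $A_j$ has a simple largest singular value. We prove this by continuation, using conjugate-linear maps that intertwine $A_j$ with $A_j^*$. These are abstract Hankel operators, and their fixed vectors play a role similar to that of outer functions in [2, 18].

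Below, $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and the matrices, vectors, and coefficients in (2) are all taken over $\mathbb F$. We write $\langle x,y\rangle=y^*x$ and use the Euclidean and spectral norms. A matrix is *scalar* if it is a multiple of $I$. A *top eigenvector* of a Hermitian matrix is an eigenvector for its largest eigenvalue.

## 2. Main theorems

We first treat a nondegenerate case. Up to and including Lemma 2.5, we assume:

> **(H)** The matrices $A_1,\dots,A_m\in\mathbb C^{n\times n}$ commute, $n\ge2$, and $D$ has one positive and $n-1$ negative eigenvalues.

Let $\mathcal A$ be the algebra of complex polynomials in the $A_j$. It contains nonscalar matrices because $D\neq0$. A vector $u$ is *cyclic* if $\mathcal Au=\mathbb C^n$. The cyclic vectors form an open set. If $u$ is cyclic, then $B\mapsto Bu$ is a bijection from $\mathcal A$ to $\mathbb C^n$, since $Bu=0$ implies $B\mathcal Au=\mathcal ABu=\{0\}$.

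Let $f$ be a unit top eigenvector of $D$, chosen real if $D$ is real, and put

$$\omega(x)=\langle Dx,x\rangle=\sum_j\big(\|A_jx\|^2-\|A_j^*x\|^2\big).$$

Then $\omega(x)<0$ for every nonzero $x\perp f$. On a real-linear subspace where $\omega\ge0$, the map $x\mapsto\langle x,f\rangle$ is therefore injective. Thus

$$\text{a real-linear subspace of }\mathbb C^n\text{ on which }\omega\ge0\text{ has real dimension at most }2.\tag{5}$$

Call a conjugate-linear map $S:\mathbb C^n\to\mathbb C^n$ a *Hankel contraction* if

$$\|Sx\|\le\|x\|,\qquad\langle Sx,z\rangle=\langle Sz,x\rangle,\qquad SB=B^*S$$

for all $x,z\in\mathbb C^n$ and $B\in\mathcal A$. These maps form a compact set. Since $\langle S^2x,z\rangle=\langle Sz,Sx\rangle$, the linear map $S^2$ is Hermitian and $0\le S^2\le I$. Define

$$K_S=\{x:\|Sx\|=\|x\|\}=\ker(I-S^2),\qquad E_S=\{x:Sx=x\}.$$

The map $S$ is a conjugate-linear involution of $K_S$. Hence $K_S=E_S\oplus\mathrm iE_S$ as real spaces, and $\dim_{\mathbb C}K_S=\dim_{\mathbb R}E_S$.

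**Lemma 2.1.** *Assume (H), and let $S$ be a Hankel contraction. Then $\omega\ge0$ on $E_S$, $\dim_{\mathbb C}K_S\le2$, and every nonzero vector in $E_S$ is cyclic.*

*Proof.* If $Se=e$, then $\|A_j^*e\|=\|SA_je\|\le\|A_je\|$. This gives the first assertion, and (5) gives the second.

Suppose that $e\in E_S$ is nonzero and not cyclic. The nonzero subspace $(\mathcal Ae)^\perp$ is invariant under the commuting matrices $A_j^*$, so it contains a common eigenvector $y$ of these matrices. Adding scalars to the $A_j$ changes neither $\mathcal A$ nor $D$, so we may assume $A_j^*y=0$ for all $j$.

The kernel of $G=\sum_jA_jA_j^*$ is $\bigcap_j\ker A_j^*$. On it $\omega\ge0$, so it equals $\mathbb Cy$ by (5). Since $e\perp y$, we have $e=Gw_0$ for some $w_0\notin\mathbb Cy$. For every $w\in w_0+\mathbb Cy$,

$$Gw=e=Se=\sum_jA_j^*SA_j^*w.$$

Taking the inner product with $w$ gives

$$\sum_j\|A_j^*w\|^2=\sum_j\langle SA_j^*w,A_jw\rangle\le\frac12\sum_j\big(\|A_j^*w\|^2+\|A_jw\|^2\big).$$

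Thus $\omega(w)\ge0$. It follows that $\omega\ge0$ on the complex span of $w_0$ and $y$, contrary to (5). ∎

A pair $(u,v)$ of unit vectors will be called *linked* if $Su=v$ for some Hankel contraction $S$. In that case $u\in K_S$, so also $Sv=u$. By compactness, a limit of linked pairs is linked. To recognize linked pairs, we use the Hermitian form

$$h_{u,v}(B,C)=\langle Bu,Cu\rangle-\langle C^*v,B^*v\rangle,\qquad B,C\in\mathcal A.$$

**Lemma 2.2.** *Let $u,v$ be unit vectors with $u$ cyclic. Then $(u,v)$ is linked if and only if $h_{u,v}$ is positive semidefinite. If a Hankel contraction $S$ satisfies $Su=v$, then the null space of $h_{u,v}$ has dimension $\dim_{\mathbb C}K_S$.*

*Proof.* If $Su=v$, then $h_{u,v}(B,B)=\|Bu\|^2-\|SBu\|^2\ge0$, with equality exactly when $Bu\in K_S$.

Conversely, suppose $h_{u,v}$ is positive semidefinite. Then $S(Bu)=B^*v$ defines a conjugate-linear contraction on $\mathbb C^n$ with $Su=v$. Since $\mathcal A$ is commutative, $\langle SBu,Cu\rangle=\langle v,BCu\rangle$ is symmetric in $B$ and $C$, and $SC(Bu)=C^*B^*v=C^*S(Bu)$. So $S$ is a Hankel contraction. ∎

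We shall twice use the following fact. If $H(t)$ is a Hermitian matrix depending continuously on a point $t$ of a connected metric space $\mathcal T$, then the set

$$\mathcal X=\{(t,u):t\in\mathcal T,\ u\in\mathbb C^n\text{ is a unit top eigenvector of }H(t)\}\tag{6}$$

is connected. Indeed, $\mathcal X$ is closed in the product of $\mathcal T$ with a compact sphere, so its projection onto $\mathcal T$ is a closed map. Each fiber is the unit sphere of a nonzero complex subspace and is therefore connected. A partition of $\mathcal X$ into two nonempty closed sets would thus project to such a partition of $\mathcal T$.

**Lemma 2.3.** *Assume (H). For every $C\in\mathcal A$, the matrix $C+C^*$ has a unit top eigenvector $e$ such that $(e,e)$ is linked.*

*Proof.* Let $y$ be a unit common eigenvector of the $A_j^*$. The space $y^\perp$ is invariant under $\mathcal A$, so it contains no cyclic vector. Form the set (6) with $\mathcal T=\mathcal A$ and

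$$H(C)=C+C^*+yy^*.$$

Let $\mathcal G$ be the closed subset consisting of those $(C,u)\in\mathcal X$ for which $(u,u)$ is linked. The map $x\mapsto\langle y,x\rangle y$ is a Hankel contraction that fixes $y$, so $(0,y)\in\mathcal G$.

We show that $\mathcal G$ is open in $\mathcal X$. Let $(C,u)\in\mathcal G$, with $Su=u$. By Lemma 2.1, $u$ is cyclic, so $\langle u,y\rangle\ne0$. For $e\in E_S$ and $B\in\mathcal A$,

$$\langle B^*u,e\rangle=\langle SBu,e\rangle=\langle Se,Bu\rangle=\overline{\langle Bu,e\rangle}.$$

Hence $\langle u,e\rangle$ and $\langle(C+C^*)u,e\rangle$ are real. Because $u$ is an eigenvector of $H(C)$, the number $\langle u,y\rangle\langle y,e\rangle$ is real as well. There is therefore a real $s$ with $e-su\perp y$. The vector $e-su$ belongs to $E_S$ and is not cyclic, so it is zero. This proves $E_S=\mathbb Ru$.

By Lemma 2.2, $h_{u,u}$ is positive semidefinite with a one-dimensional null space. For every $u'$ and every $B\in\mathcal A$ we have $h_{u',u'}(B,I)=0$. Fix a complement of $\mathbb CI$ in $\mathcal A$. The form $h_{u,u}$ is positive definite on it, and so is $h_{u',u'}$ when $u'$ is near $u$. Thus every unit vector $u'$ near $u$ is cyclic and has $h_{u',u'}\ge0$. By Lemma 2.2, $\mathcal G$ is open.

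Connectedness gives $\mathcal G=\mathcal X$. Now fix $C$, and take a convergent sequence of unit top eigenvectors of $t^{-1}H(tC)=C+C^*+t^{-1}yy^*$ with $t\to\infty$. Its limit is the required vector $e$. ∎

This lemma provides the starting point for a second continuation argument.

**Theorem 2.4.** *Assume (H), and let $B\in\mathcal A$ be nonscalar. Then the largest singular value of $B$ is simple. The largest eigenvalue of $B+B^*$ is also simple, and its eigenvector is not orthogonal to $f$.*

*Proof.* Let $\mathcal T=\{R\in\mathcal A\setminus\mathbb CI:\|R\|=1\}$. This set is connected, being a continuous image of the complement of a proper complex subspace. Form the set (6) with $H(R)=R^*R$. Let $\mathcal G$ be the closed subset consisting of those $(R,u)\in\mathcal X$ for which $(u,Ru)$ is linked.

1\. *The set $\mathcal G$ is nonempty.* Let $\lambda$ be the largest eigenvalue of $B+B^*$ and put $C=\frac\lambda2I-B$. Then $N=C+C^*$ is positive semidefinite and singular. The Cayley transform

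$$R=(I-C)(I+C)^{-1}=2(I+C)^{-1}-I$$

is a nonscalar element of $\mathcal A$. From $\|(I+C)x\|^2-\|(I-C)x\|^2=2\langle Nx,x\rangle$ we obtain

$$\|R\|=1,\qquad\ker(I-R^*R)=(I+C)\ker N.\tag{7}$$

Lemma 2.3, applied to $B$, gives a nonzero $e\in\ker N$ and a Hankel contraction $S$ with $Se=e$. Scale $e$ by a positive number so that $u=(I+C)e$ is a unit vector. Then

$$Su=(I+C^*)e=(I-C)e=Ru,$$

so $(R,u)\in\mathcal G$.

2\. *The set $\mathcal G$ is open in $\mathcal X$.* For any $(R,u)\in\mathcal X$, the vector $v=Ru$ satisfies $R^*v=u$. Every $P\in\mathcal A$ commutes with $R$, and therefore

$$\begin{aligned}h_{u,v}(P,I)&=\langle Pu,R^*v\rangle-\langle Pv,v\rangle=0,\\ h_{u,v}(P,R)&=\langle Pu,v\rangle-\langle u,P^*v\rangle=0.\end{aligned}\tag{8}$$

Now let $(R,u)\in\mathcal G$, with $Su=v$ and $Sv=u$. The vectors $u+v$ and $\mathrm i(u-v)$ lie in $E_S\cap\mathcal Au$, and at least one is nonzero. That vector is cyclic by Lemma 2.1, so $u$ is cyclic too.

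By Lemmas 2.1 and 2.2, $h_{u,v}$ is positive semidefinite and its null space has dimension at most two. By (8), the null space is exactly $\operatorname{span}\{I,R\}$. Choose a complement $\mathcal B$ of this space in $\mathcal A$. For all $(R',u')\in\mathcal X$ sufficiently near $(R,u)$, the vector $u'$ is cyclic, $\mathcal B$ is a complement of $\operatorname{span}\{I,R'\}$, and $h_{u',R'u'}$ is positive definite on $\mathcal B$. Applying (8) to $(R',u')$ shows that $h_{u',R'u'}$ is positive semidefinite on all of $\mathcal A$. Hence $(R',u')\in\mathcal G$ by Lemma 2.2.

3\. *Conclusion.* We have $\mathcal G=\mathcal X$. By step 2, every top eigenvector of $R^*R$, for every $R\in\mathcal T$, is cyclic. A complex subspace of dimension two contains a nonzero vector orthogonal to a common eigenvector of the $A_j^*$, and such a vector is not cyclic. So every $R\in\mathcal T$ has a simple largest singular value. This applies to $B/\|B\|$.

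It also applies to the Cayley transform in step 1. By (7), $\ker N$ is one-dimensional and is spanned by $e$. Finally, $\omega(e)\ge0$ by Lemma 2.1, so $\langle e,f\rangle\neq0$. ∎

Theorem 2.4 says nothing about scalar matrices, which occur as optimal residuals when ideal GMRES stagnates. The next lemma deals with them. The idea of deriving convexity of a joint numerical range from the multiplicity of largest eigenvalues is due to Gutkin, Jonckheere, and Karow [9]. Here the vector $f$ permits a short proof over both fields.

For $A_j\in\mathbb F^{n\times n}$, let $\mathcal A_{\mathbb F}$ be the algebra of polynomials in the $A_j$ with coefficients in $\mathbb F$.

**Lemma 2.5.** *Let $A_1,\dots,A_m\in\mathbb F^{n\times n}$ satisfy (H). For every Hermitian positive semidefinite $\rho\in\mathbb F^{n\times n}$ of trace one, there is a unit vector $w\in\mathbb F^n$ such that $\langle Cw,w\rangle=\operatorname{tr}(\rho C)$ for all $C\in\mathcal A_{\mathbb F}$.*

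*Proof.* Let $\mathcal H$ be the real space of those matrices $C+C^*$, $C\in\mathcal A_{\mathbb F}$, that have trace zero. Give it the inner product $\operatorname{tr}(HH')$ and the corresponding norm $|H|$.

By Theorem 2.4, each nonzero $H\in\mathcal H$ has a unique top eigenvector $u(H)$ with $\langle u(H),f\rangle=1$. This vector lies in $\mathbb F^n$, depends continuously on $H$, and is unchanged by positive scaling of $H$. On the ball $|H|\le1$, define

$$x(H)=(1-|H|)f+|H|\,u(H),\qquad x(0)=f.$$

The map $x$ is continuous and $\langle x(H),f\rangle=1$. So $w(H)=x(H)/\|x(H)\|$ is continuous as well.

Let $\Phi(H)$ be the orthogonal projection of the Hermitian matrix $w(H)w(H)^*-\rho$ onto $\mathcal H$. When $|H|=1$,

$$\operatorname{tr}(\Phi(H)H)=\lambda_{\max}(H)-\operatorname{tr}(\rho H)\ge0.$$

If $\Phi$ had no zero, Brouwer's theorem would give a fixed point of $-\Phi/|\Phi|$, at which this inequality would fail. Hence there is a unit vector $w$ such that $ww^*-\rho$ is orthogonal to $\mathcal H$. This matrix is also orthogonal to $I$. Therefore $\langle Cw,w\rangle$ and $\operatorname{tr}(\rho C)$ have equal real parts for all $C\in\mathcal A_{\mathbb F}$. If $\mathbb F=\mathbb C$, replacing $C$ by $\mathrm iC$ gives equality of the imaginary parts. ∎

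We now drop assumption (H). Say that a subspace $\mathcal S\subset\mathbb F^{n\times n}$ has the *factorization property* if every linear functional $\ell:\mathcal S\to\mathbb F$ can be written as

$$\ell(C)=\langle Cu,v\rangle,\qquad u,v\in\mathbb F^n,\quad\|u\|,\|v\|\le\|\ell\|^{1/2}.$$

This is the finite-dimensional form of property $\mathbb A_1(1)$. We recall three standard facts about it.

* It passes to subspaces, by the Hahn–Banach theorem.
* It passes to $\{C^*:C\in\mathcal S\}$, by exchanging $u$ and $v$.
* It passes to orthogonal direct sums. A functional on $\bigoplus_b\mathcal S_b$ with components $\ell_b$ has norm $\sum_b\|\ell_b\|$, so one can take $u=\bigoplus_bu_b$ and $v=\bigoplus_bv_b$.

**Theorem 2.6.** *Let $A_1,\dots,A_m\in\mathbb F^{n\times n}$ commute, and suppose that the matrix $D$ in (3) has at most one positive eigenvalue or at most one negative eigenvalue. Then $\mathcal A_{\mathbb F}$ has the factorization property, and (2) holds for every $k$ and all $C_0,\dots,C_k\in\mathcal A_{\mathbb F}$.*

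*The same conclusions hold if the commuting matrices $A_j$ are simultaneously block diagonal in an orthonormal basis of $\mathbb F^n$ and each diagonal block of $D$ satisfies (4).*

*Proof.* We establish the factorization property in three steps and then deduce (2).

1\. *Suppose that (H) holds.* Let $\|\ell\|=1$, and extend $\ell$ to $\mathbb F^{n\times n}$ without increasing its norm. The dual of the spectral norm is the trace norm, so a singular value decomposition gives

$$\ell(C)=\sum_{r=1}^s\sigma_r\langle Cu_r,v_r\rangle,\qquad\sigma_r>0,\quad\sum_r\sigma_r=1,$$

with orthonormal systems $(u_r)$ and $(v_r)$ in $\mathbb F^n$. Choose $R\in\mathcal A_{\mathbb F}$ with $\|R\|=\ell(R)=1$. Then $\langle Ru_r,v_r\rangle=1$, and hence $Ru_r=v_r$, for every $r$.

If $R$ is nonscalar, Theorem 2.4 forces $s=1$, as required. If $R=cI$, then $|c|=1$ and $v_r=cu_r$. Thus $\ell(C)=\bar c\operatorname{tr}(\rho C)$ with $\rho=\sum_r\sigma_ru_ru_r^*$, and Lemma 2.5 gives $\ell(C)=\langle Cw,cw\rangle$ on $\mathcal A_{\mathbb F}$ for a unit vector $w$.

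2\. *Suppose that $n_+(D)\le1$ and that no nonzero proper subspace of $\mathbb F^n$ is invariant under all $A_j$ and $A_j^*$.* The case $n=1$ is trivial, so let $n\ge2$. We reach (H) by a similarity close to the identity. The computation is the usual linearization of a moment map; compare [11].

For Hermitian $W\in\mathbb F^{n\times n}$, put $X=e^{\varepsilon W}$. The matrix (3) of the commuting family $XA_jX^{-1}$ is

$$D_\varepsilon=D+\varepsilon L(W)+O(\varepsilon^2),$$

where, with $M=\sum_j(A_j^*A_j+A_jA_j^*)$,

$$L(W)=2\sum_j\big(A_j^*WA_j+A_jWA_j^*\big)-MW-WM.$$

The map $L$ is self-adjoint on the real space of Hermitian matrices in $\mathbb F^{n\times n}$. It satisfies $L(I)=0$ and

$$\operatorname{tr}(WL(W))=-2\sum_j\|WA_j-A_jW\|_{\mathrm{Frob}}^2.$$

If $L(W)=0$, the eigenspaces of $W$ are therefore invariant under all $A_j$ and $A_j^*$, and $W$ is scalar. It follows that the range of $L$ consists of all Hermitian matrices of trace zero.

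Let $d_1\ge\dots\ge d_n$ be the eigenvalues of $D$. Since $\operatorname{tr}D=0$ and $n_+(D)\le1$, we have $d_1\ge0\ge d_2$. Take a unit eigenvector $f\in\mathbb F^n$ for $d_1$, and choose $W$ with $L(W)=nff^*-I$. Up to $O(\varepsilon^2)$, the eigenvalues of $D_\varepsilon$ are

$$d_1+(n-1)\varepsilon,\quad d_2-\varepsilon,\quad\dots,\quad d_n-\varepsilon.$$

So the family $XA_jX^{-1}$ satisfies (H) for small $\varepsilon>0$.

Let $\ell$ be a functional of norm one on $\mathcal A_{\mathbb F}$. The functional $XCX^{-1}\mapsto\ell(C)$ has norm at most $\kappa=\|X\|\|X^{-1}\|$. By step 1,

$$\ell(C)=\langle CX^{-1}u_\varepsilon,Xv_\varepsilon\rangle,\qquad\|u_\varepsilon\|,\|v_\varepsilon\|\le\kappa^{1/2}.$$

As $\varepsilon\to0$, we have $X\to I$ and $\kappa\to1$. A convergent subsequence of $(u_\varepsilon,v_\varepsilon)$ gives the required factorization.

3\. *The general case.* If $n_+(D)\le1$, write $\mathbb F^n$ as an orthogonal sum of minimal nonzero subspaces invariant under all $A_j$ and $A_j^*$. Each corresponding block of $D$ has at most one positive eigenvalue, so step 2 applies to each block. The algebra $\mathcal A_{\mathbb F}$ is a subspace of the direct sum of the block algebras, and so it has the factorization property. If $n_-(D)\le1$, pass to the adjoints, which replaces $D$ by $-D$. The block diagonal version follows by taking direct sums once more.

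4\. *Proof of (2).* Let $\delta$ be the left side of (2), that is, the distance from $C_0$ to the span of $C_1,\dots,C_k$. The right side is at most $\delta$, so we may assume $\delta>0$. There is a functional $\ell$ of norm one on $\mathcal A_{\mathbb F}$ with $\ell(C_0)=\delta$ and $\ell(C_i)=0$ for $i\ge1$. Write $\ell(C)=\langle Cu,v\rangle$ with $\|u\|,\|v\|\le1$. Both norms equal one because $\|\ell\|=1$. For every $\alpha$,

$$\Big\|\Big(C_0+\sum_i\alpha_iC_i\Big)u\Big\|\ge\Big|\ell\Big(C_0+\sum_i\alpha_iC_i\Big)\Big|=\delta.$$

Taking $w=u$ proves (2). ∎

**Corollary 2.7.** *Equality (2) holds for all commuting matrices $C_0,\dots,C_k$ of order at most three. It also holds when the $C_i$ are polynomials in a matrix $A$ over $\mathbb F$ of one of the following kinds.*

1. *The matrix $A^*A-AA^*$ has rank at most three.*
2. *$A$ is tridiagonal Toeplitz, except possibly for its last diagonal entry.*
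3. *$A$ is obtained from a normal matrix by deleting its last row and column.*
4. *$A$ is bidiagonal with constant diagonal, and the moduli of its off-diagonal entries form a monotone sequence.*
5. *$A=\sum_rN_r\otimes T_r$, where the $N_r$ are commuting Hermitian matrices and the $T_r$ are tridiagonal Toeplitz, all over $\mathbb F$.*

*For each such $A$, the GMRES inequality (1) and its Arnoldi analogue are equalities at every step.*

*Proof.* A Hermitian matrix of rank at most three satisfies (4). This proves the first assertion and case 1.

For case 2, let $Z$ be the lower shift matrix and let $e_1,\dots,e_n$ be the standard basis. If $A=cI+aZ+bZ^T$, then

$$D=(|a|^2-|b|^2)(e_1e_1^T-e_ne_n^T).$$

After a multiple of $e_ne_n^T$ is added to $A$, the range of $D$ still lies in the span of $e_1,e_{n-1},e_n$.

For case 3, normality of $\begin{pmatrix}A&x\\y^*&c\end{pmatrix}$ gives $D=xx^*-yy^*$.

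In case 4, if the off-diagonal entries are $a_1,\dots,a_{n-1}$, then

$$\pm D=\operatorname{diag}\big(|a_1|^2,\ |a_2|^2-|a_1|^2,\ \dots,\ |a_{n-1}|^2-|a_{n-2}|^2,\ -|a_{n-1}|^2\big),$$

which satisfies (4) by monotonicity.

In case 5, a simultaneous diagonalization of the $N_r$ turns $A$ into an orthogonal direct sum of tridiagonal Toeplitz matrices. ∎

Case 5 contains the convection-diffusion matrices of [14], where the velocity field is constant and parallel to a coordinate axis. In case 4, positive and strictly decreasing moduli give (H). Since (H) is an open condition on a single matrix, Theorem 2.6 covers a nonempty open set of matrices in every dimension.

We next show that (4) cannot be relaxed.

**Theorem 2.8.** *Let $p,q\ge2$ and $n\ge p+q$. There is a real $n\times n$ matrix $A$ such that $A^TA-AA^T$ has exactly $p$ positive and $q$ negative eigenvalues, and such that (2) fails over both $\mathbb R$ and $\mathbb C$ for*

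$$C_0=I,\qquad C_1=I+A,\qquad C_2=I-5A^2,\qquad C_3=A^3.$$

*Proof.* By Euclidean duality, the right side of (2) equals

$$\max\big\{|\langle C_0w,v\rangle|:\ \|w\|,\|v\|\le1,\ \langle C_iw,v\rangle=0\text{ for }i\ge1\big\}.\tag{9}$$

It is therefore upper semicontinuous in the $C_i$. Like the left side, it is unchanged when all the $C_i$ are replaced by their adjoints.

Let

$$T=\begin{pmatrix}0&2&1&-1\\0&0&1&-1\\0&0&0&1\\0&0&0&0\end{pmatrix},$$

and first take $A=T\oplus0_{n-4}$. In terms of the matrix units $E_{ij}$, we have $A^2=2E_{13}-E_{14}+E_{24}$ and $A^3=2E_{14}$. Moreover,

$$2\operatorname{Re}\langle C_1w,w\rangle=|w_1+w_2+w_3|^2+|w_1+w_2-w_4|^2+|w_3+w_4|^2+2\sum_{j>4}|w_j|^2.$$

This form vanishes exactly on the span of $a=e_1-e_2$ and $b=e_2-e_3+e_4$. The functional

$$\ell(C)=\tfrac15\big(\langle Ca,a\rangle+\langle Cb,b\rangle\big)$$

has norm one, takes the value one at $I$, and vanishes at $C_1,C_2,C_3$. So the left side of (2) equals one.

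If the right side were also one, some unit vector $w$ would satisfy $\langle C_iw,w\rangle=0$ for $i=1,2,3$. The first equation gives $w=\xi a+\eta b$, and the third then gives $\bar\xi\eta=0$. But $\langle C_2w,w\rangle$ equals $1$ when $\eta=0$ and $-2/3$ when $\xi=0$. Thus (2) fails over both fields.

Taking $n=4$ and applying Theorem 2.6, we see that $D_T=T^TT-TT^T$ has two eigenvalues of each sign. This settles the case $p=q=2$ for every $n\ge4$.

Now let $p\ge3$. For positive numbers $t_4,\dots,t_{n-1}$, take

$$A=(T\oplus0_{n-4})+\varepsilon\sum_{j=4}^{n-1}t_jE_{j,j+1}.$$

Since the last row of $T$ is zero,

$$A^TA-AA^T=(D_T-\varepsilon^2t_4^2E_{44})\oplus\varepsilon^2\operatorname{diag}\big(t_4^2-t_5^2,\ \dots,\ t_{n-2}^2-t_{n-1}^2,\ t_{n-1}^2\big).$$

For small $\varepsilon>0$, the first block has two eigenvalues of each sign. The last entry of the second block is positive, and each other entry can be made positive, negative, or zero by the choice of the $t_j$. We can therefore obtain the prescribed inertia.

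At $\varepsilon=0$, the matrices $C_1,C_2,C_3$ are linearly independent. Hence the minimizing coefficients on the left of (2) stay bounded as $\varepsilon\to0$, and the left side tends to one. By upper semicontinuity of (9), the inequality between the two sides remains strict for small $\varepsilon$.

The remaining case $p=2<q$ follows by transposing the example for $(q,p)$. ∎

## 3. Further discussion

Under (H), the results also identify the worst initial vector. Suppose that an optimal matrix $R=C_0+\sum_i\hat\alpha_iC_i$ is nonscalar. Every maximizer $w$ on the right of (2) satisfies $\|Rw\|=\|R\|$. By Theorem 2.4, it is the leading right singular vector of $R$, which is unique up to a unimodular factor. The nonconvex max-min problem is then solved by one convex minimization and one singular value decomposition.

Theorem 2.6 also implies that, under (4), the joint numerical range $\{(\langle C_iw,w\rangle)_i:\|w\|=1\}$ of any finite family in $\mathcal A_{\mathbb F}$ is convex. Indeed, a convex combination $\ell$ of the functionals $C\mapsto\langle Cw,w\rangle$ has $\|\ell\|=\ell(I)=1$, which forces $u=v$ in its factorization. For commuting complex matrices of order at most three, this convexity is a theorem of Lau, Li, and Poon [12].

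The tridiagonal Toeplitz case lies outside the complete Pick setting of [4]. To see this, let $A=Z+rZ^T$ with $0<r<1$ and $n\ge6$. Direct multiplication gives

$$(1-r^2)^2I-(1+r^2)A^TA+r\big(A^2+(A^T)^2\big)=(1-r^2)\big(e_ne_n^T-r^2e_1e_1^T\big).$$

The eigenvalues of $A$ are $\lambda_a=2\sqrt r\cos\frac{a\pi}{n+1}$ for $a=1,\dots,n$. The corresponding eigenvector with last entry $1$ has first entry $(-1)^{a+1}r^{(n-1)/2}$. If $G$ is the Gram matrix of these eigenvectors, the identity shows that, up to a positive factor independent of $a$ and $b$, the number $1/G_{ab}$ equals

$$\big[(1-r^2)^2-(1+r^2)\lambda_a\lambda_b+r(\lambda_a^2+\lambda_b^2)\big]\,\big[1+r^{n+1}(-1)^{a+b}\big].$$

As a form in $(1,\lambda,\lambda^2)$, the first factor has one positive and two negative squares. The six vectors $(\lambda_a^s)_a$ and $((-1)^a\lambda_a^s)_a$, $s=0,1,2$, are linearly independent. So $[1/G_{ab}]$ has two positive eigenvalues, whereas a complete Pick kernel would give exactly one [1]. The same applies to $A^T$, which is permutation similar to $A$.

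Condition (4) is sharp as a condition on inertia, but it is not necessary for an individual family. The block diagonal form of Theorem 2.6 and the case $k=1$ of [7] both give equality in situations where $D$ has several eigenvalues of each sign. We have not characterized all commuting families for which (2) holds.
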